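\documentclass[draftcls, 11pt, onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{A Square-Root Law for Finite-Time Stabilization from Zero Crossings Under Denial of Service}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a chain of $n$ integrators with input bound $1$ and matched disturbance bound $\delta$. The sensor transmits only when the output is zero, and each packet holds the first $m$ state components, so that $m=1$ describes a comparator. A Denial-of-Service (DoS) attacker may destroy all but one of every $N$ consecutive packets. We seek the largest $\delta$ for which the plant can be globally stabilized to any accuracy, with a settling time independent of the accuracy. For $N\le m\le n$ we prove that this margin is $\exp(-\Theta(n\sqrt{N/m}))$ as $n\to\infty$. An explicit controller gives the lower bound. Above the upper bound, no deterministic causal controller keeps the state bounded. A margin $e^{-\Theta(n)}$ is retained with one bit per sample in each direction under every DoS whose duration and frequency bounds hold on all intervals and satisfy $1/\theta+\Delta/\tau_D<1$; the accuracy is then set by the longest outage. For the double integrator without DoS, the origin can be reached by sign feedback exactly when $\delta<1/3$.

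\textit{Keywords:} Finite-time convergence, Denial-of-Service, Single-bit feedback, Event-triggered control, Fundamental limitations
\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{inite-time} controllers are valued because they reject persistent disturbances completely. Their prototype, $u=-\sgn y$ for a first-order plant, is also very economical: the sensor is a comparator, and it has something to report only when the output passes through zero. This is attractive when the network is slow or under attack. Here we determine how much disturbance rejection survives in plants of higher order.

\textit{Motivation:} Doostmohammadian and Meskin \cite{DM} gave a sufficient condition for an event-triggered state feedback to remain finite-time stable under Denial of Service (DoS). They proposed, as a further problem, finite-time control under DoS from sign information and single bits, in the spirit of \cite{D}. A sufficient condition for one feedback law does not tell whether a loss of robustness is due to the design or to the missing information. To decide this one needs a bound that holds for all controllers, and a controller that meets it.

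\textit{Literature review:} The frequency and duration model of DoS is due to \cite{DPT}, and the best possible threshold $1/\theta+\Delta/\tau_D<1$ was reached for linear plants in \cite{FT}. Bounds on successive packet losses are standard in event-triggered control \cite{DH}. Quantized control under DoS is treated in \cite{FCITD,WCI,LSWBC} with encoders whose range is adjusted on line. Finite-time stabilization with a fixed finite quantizer of the whole state is obtained in \cite{ZPZ}; see \cite{Bi} for a recent survey of finite-time designs.

For perturbed integrator chains, higher-order sliding modes give finite-time convergence from the real-valued output \cite{L03}. With state feedback, any disturbance bound below the input bound is tolerable \cite{DF}. Observability from signs is studied in \cite{KS}. In \cite{K}, a plant with a saturated sensor and an unconstrained input is stabilized by forcing the output back into view. We know of no earlier matching bounds on the disturbance margin when the input is bounded and the plant is seen only at the zeros of its output.

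\textit{Contribution:} Let $n$ be the order, $m$ the number of state components in a packet, and $N-1$ the largest number of successive losses. For $N\le m\le n$, we prove that the margin $\delta^*$ of Definition~\ref{def} satisfies
\begin{equation}\label{law}
e^{-C_1n\sqrt{N/m}}\le\delta^*(n,m,N)\le C_2\,e^{-cn\sqrt{N/m}}
\end{equation}
with absolute constants $C_1,C_2,c>0$. Thus a comparator has margin $e^{-\Theta(n)}$. Sending the whole state at each zero gives only $e^{-\Theta(\sqrt{nN})}$, and the order of the exponent depends on attack and payload only through $N/m$. We also treat a saturated sensor, a sampled single-bit loop under the DoS model of \cite{DPT}, and the double integrator. The plants differ from those in \cite{DM}: they are integrator chains, but the disturbance is persistent and no stabilizing feedback is assumed to be given.

The exponent has a simple explanation. Collecting $n$ numbers takes about $nN/m$ crossings, and for that long a disturbance can go unnoticed. If the crossings are to continue at the same pace, its effect must be cancelled within about $n$ crossings. This is a problem of polynomial extrapolation, whose cost is the value of a Chebyshev polynomial of degree $n$ at distance about $N/m$ from $[-1,1]$. Our controller borrows the idea of probing from \cite{K} and that of zooming from \cite{BL}, with the zoom applied to time. The facts on polynomials that we use are classical \cite{DL}.

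\section{The Framework}
\subsection{Plant and Preliminaries}
Consider
\begin{equation}\label{plant}
y^{(n)}=u+d,\qquad |u|\le1,\quad |d|\le\delta\le1,
\end{equation}
with state $x=(y,\dot y,\dots,y^{(n-1)})$ and $x(0)=x_0$. The disturbance $d$ is any measurable function, so it may stand for a bounded non-Lipschitz nonlinearity or an error in the input gain. The state is measured by the homogeneous norm
\[
\rho(x)=\max_{0\le i<n}\Big(\tfrac12(n-i)!\,|y^{(i)}|\Big)^{1/(n-i)}.
\]

\begin{lem}\label{rolle}
(i) Along \eqref{plant}, $\rho(x(t))$ is $1$-Lipschitz in $t$.
(ii) Suppose that $|w^{(n)}|\le M$ on an interval of length $H$ in which $w$ has $n$ zeros, counted with multiplicity. Then $|w^{(i)}|\le MH^{n-i}/(n-i)!$ on this interval for $0\le i<n$.
\end{lem}
\begin{proof}
Part (i) follows from $|y^{(n)}|\le2$, Taylor's formula and the binomial theorem. For (ii), Rolle's theorem gives $n-i$ zeros of $w^{(i)}$, and the remainder formula for interpolation at these zeros gives the bound.
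\end{proof}

The \emph{jet} of a function is the list of its derivatives of orders $0,\dots,n-1$. For a polynomial $P$ of degree less than $n$, put
\begin{equation}\label{parts}
\langle P,w\rangle=\sum_{i=0}^{n-1}(-1)^iP^{(i)}w^{(n-1-i)},\qquad\text{so that}\quad \frac{d}{dt}\langle P,w\rangle=Pw^{(n)}.
\end{equation}
The Chebyshev polynomial $\mathcal T_j$ and the Legendre polynomial $\mathcal L_j$ have all their roots in $(-1,1)$ and are bounded by $1$ on $[-1,1]$. For $\xi\ge1$ both are at most $(\xi+\sqrt{\xi^2-1})^j$, and $\mathcal T_j$ is at least half of this.

\subsection{Sensor and Attack}
At each zero $t$ of $y$, the sensor sends $(y(t),\dots,y^{(m-1)}(t))$, where $1\le m\le n$. A packet arrives at once or is lost. For $m=1$ it conveys only its arrival time.

\begin{ass}\label{loss}
Every time interval that contains $N$ distinct zeros of $y$ contains one whose packet is delivered.
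\end{ass}

The case $N=1$ means that there is no attack. We write $\mu=N/m$ and note that $\mu\ge1/n$. A \emph{controller} is any deterministic causal map from the delivered packets and their arrival times to a measurable input with $|u|\le1$. It is located at the actuator, except in Section~\ref{sec_bit}.

\subsection{Control Objective}
As for sliding modes \cite{L03}, we describe ideal finite-time behavior through implementations of increasing accuracy.

\begin{defn}\label{def}
The plant is \emph{finite-time stabilizable} if there is $\Gamma$ such that, for every $h>0$, some controller guarantees
\begin{equation}\label{fts}
\rho(x(t))\le\max\{\Gamma\rho(x_0)-t,\,0\}+\Gamma h,\qquad t\ge0,
\end{equation}
for all initial states, disturbances and admissible attacks. The \emph{margin} $\delta^*(n,m,N)$ is the supremum of the $\delta\in(0,1]$ for which this holds.
\end{defn}

The settling time $\Gamma\rho(x_0)$ does not depend on $h$. Every limit of closed-loop trajectories as $h\to0$ is identically zero after that time.

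\textbf{Problem 1:} Design a controller that achieves \eqref{fts} under DoS for as large a $\delta$ as possible.

\textbf{Problem 2:} Show that no controller does substantially better.

\section{Event-triggered Mechanism}\label{sec_design}
This section solves Problem~1. The controller adds a probing signal that forces zeros of $y$, estimates the effect of the disturbance from the packets, and introduces each correction gradually. The next two lemmas bound the input needed for probing and for correcting.

\begin{lem}\label{probe}
Let $F$ be analytic with $|F|\le1$ in the disc $D=\{|\zeta-\frac12|<\frac12\}$. Then the $n$-th derivative of $s^n(1-s)^nF(s)$ is bounded by $e\,(n+1)!$ on $(0,1)$.
\end{lem}
\begin{proof}
By symmetry let $s\le\frac12$. Apply Cauchy's formula on the boundary of the convex set $D\cap\{|\zeta|<(n+1)s\}$, approached from inside. This contour has length at most $2\pi(n+1)s$ and distance at least $s$ from the point $s$. On $\partial D$ we have $|\zeta(1-\zeta)|=|\operatorname{Im}\zeta|\le|\zeta-s|$. On the remaining arc, $|1-\zeta|\le1$ and $|\zeta|\le(1+\frac1n)|\zeta-s|$. Hence $|\zeta(1-\zeta)|^n/|\zeta-s|^{n+1}\le e/s$ on the whole contour, and the bound follows.
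\end{proof}

\begin{lem}\label{fade}
Let $0<\tau\le\nu L$. Let $q$ be a polynomial of degree less than $n$ with $|q^{(i)}(0)|\le\tau^{n-i}/(n-i)!$ for $i<n$. Let $\Phi$ be the polynomial of degree less than $2n$ that has the jet of $q$ at $0$ and zero jet at $L$. Then, for $0\le r\le L$,
\[
|\Phi^{(n)}(r)|\le n^2\nu\,e^{2n\sqrt\nu},\qquad
|\Phi(r)|\le\frac{e^{3n\sqrt\nu}}{n!}\Big[(r+\tau)\Big(1-\frac rL\Big)\Big]^n.
\]
\end{lem}
\begin{proof}
Let $P_j(r)=\mathcal L_j(1-2r/L)$ for $j<n$. Its roots are positive, so $(-1)^iP_j^{(i)}(0)\ge0$. By \eqref{parts},
\[
\Big|\int_0^LP_j\Phi^{(n)}\Big|\le\sum_i|P_j^{(i)}(0)|\frac{\tau^{i+1}}{(i+1)!}=\int_0^\tau P_j(-r)\,dr\le\tau(\sqrt\nu+\sqrt{1+\nu})^{2j}\le\tau e^{2n\sqrt\nu}.
\]
Expand $\Phi^{(n)}$ in the $P_j$. Since $\int_0^LP_j^2=L/(2j+1)$, this gives the first bound.

Next, $\Phi=(1-r/L)^nS$, where $S$ is the Taylor polynomial of degree $n-1$ of $q(r)(1-r/L)^{-n}$. The coefficients of $S$ are dominated in absolute value by those of
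\[
E(r)=(r+\tau)^n(1-r/L)^{-n}/n!,
\]
which are nonnegative. Put $R=L\sqrt\nu/(1+\sqrt\nu)$. For $r\le R$ we get $|S(r)|\le E(r)\le(1+\sqrt\nu)^n(r+\tau)^n/n!$. For $r\ge R$ we get $|S(r)|\le(r/R)^nE(R)\le(1+\sqrt\nu)^{3n}r^n/n!$, because $1+\tau/R\le(1+\sqrt\nu)^2$.
\end{proof}

Fix $\bar\mu\ge1$ and assume $\mu\le\bar\mu$. Define
\[
K=N\Big\lceil\frac nm\Big\rceil,\quad a=\frac{\mu}{12\bar\mu},\quad\omega=\frac{\pi(K+1)}a,\quad\beta=72\pi\bar\mu,\quad\lambda=\frac{e^{-\beta}}2.
\]
Then $a\le1/12$. Also $K+1\le3n\mu$, so $\omega\le\beta n/2$. For $0\le s<1$ let
\[
w(s)=\artanh\sqrt s,\qquad g(s)=\sqrt s\,(1-s),\qquad A(s)=s(1-s)e^{-\beta\sqrt s}.
\]
The probing signal is
\[
\varphi(s)=\frac{A(s)^n\cos(\omega w(s))}{6\,(n+1)!}.
\]
For $\zeta\in D$ we have $|\operatorname{Im}\artanh\sqrt\zeta|\le\arctan|\sqrt\zeta|\le\sqrt2\operatorname{Re}\sqrt\zeta$. So Lemma~\ref{probe} applies to $F=e^{-\beta n\sqrt\zeta}\cos(\omega w(\zeta))$ and gives $|\varphi^{(n)}|\le\frac12$. The jet of $\varphi$ at $0$ is zero.

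Let $s_k=\tanh^2(ka)$ for $k\ge0$, and $s_{-1}=0$. We call $(s_{k-1},s_k]$ \emph{block} $k$. A \emph{test point} is a point $s>0$ with $\omega w(s)\in\pi\mathbb Z$. Every block contains $K+1$ test points, and $\varphi$ alternates in sign along them. From $ds/dw=2g$ and $1-s=\cosh^{-2}w$ we obtain
\begin{equation}\label{grid}
0\le w(s)-w(s')\le2a\quad\Longrightarrow\quad s-s'\le4ae^{4a}g(s)\le6a\,g(s).
\end{equation}

The controller works in rounds. A round that starts at $t_0$ with \emph{scale} $T$ is described in the time $s=(t-t_0)/T$, with $y$ divided by $T^n$. This leaves \eqref{plant} unchanged and divides $\rho$ by $T$. The round consists of blocks $1,\dots,J$, with $J$ fixed below.

Let $z$ solve $z^{(n)}=u$ with zero jet at $s=0$, and put $f=z-y$. Then $|f^{(n)}|\le\delta$. The controller knows $z$, so each packet reveals $f,\dots,f^{(m-1)}$ at one point. Set $p_0=0$ and use $u=\varphi^{(n)}$ in block $1$. At $s_k$, for $1\le k\le J$, proceed as follows.
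\begin{itemize}
\item Step (I): Choose $\lceil n/m\rceil$ packets received in block $k$. Let $p_k$ be the Hermite interpolant of $f$, of degree less than $n$, determined by $n$ of their values.
\item Step (II): Put $L_k=\lambda g(s_k)$. On $[s_k,s_k+L_k]$ let $\Phi_k$ be the polynomial of degree less than $2n$ with the jet of $p_k-p_{k-1}$ at the left end and zero jet at the right end. Set $\Phi_k=0$ afterwards. In the next block apply $u=\varphi^{(n)}-\sum_{i=1}^k\Phi_i^{(n)}$.
\end{itemize}
If Step (I) lacks packets, or Step (II) would violate $|u|\le1$, the round is \emph{rejected} and $u=0$ for the rest of it. Otherwise it is \emph{accepted}. The jets match at each $s_k$, so until a rejection we have
\begin{equation}\label{rep}
y=\varphi+(p_k-f)-\sum_{i=1}^k\Phi_i\qquad\text{on }[s_k,s_{k+1}].
\end{equation}

\begin{lem}\label{round}
There is $C_1$, depending only on $\bar\mu$, with the following property. For $\delta=e^{-C_1n\sqrt\mu}$ there is $\varepsilon\in(0,1]$, independent of $J$, such that every round that starts with $\rho(x(t_0))\le\varepsilon T$ is accepted.
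\end{lem}
\begin{proof}
In this proof $C$ denotes constants that depend only on $\bar\mu$. Whenever $p_k$ is defined, we have
\begin{equation}\label{err}
|(f-p_k)^{(j)}(s)|\le2\delta\,\frac{(s-s_{k-1})^{n-j}}{(n-j)!},\qquad 0\le j<n,
\end{equation}
at all test points $s\in[s_k,s_{k+1}]$. For $k\ge1$ this is Lemma~\ref{rolle}(ii), even without the factor $2$. For $k=0$ it follows from Taylor's formula if $\varepsilon$ is small enough, and this is how $\varepsilon$ is chosen.

Suppose that $p_0,\dots,p_k$ are defined. We show that the input in block $k+1$ is admissible and that this block delivers enough packets.

\emph{The input.} For $1\le i\le k$ put $\tau_i=s_i-s_{i-2}$. By \eqref{grid} and \eqref{err}, Lemma~\ref{fade} applies at $s_i$ to $(p_i-p_{i-1})/(4\delta)$, with $\tau=\tau_i$, $L=L_i$ and $\nu=6a/\lambda\le C\mu$.

Call $i$ active at $s$ if $0\le s-s_i\le L_i$. In that case $1-s\ge(1-s_i)/2$, and therefore
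\begin{equation}\label{active}
L_i\le2\lambda g(s),\qquad\tau_i\le12a\,g(s).
\end{equation}
Moreover $\cosh(w(s)-ia)\le\cosh w(s)/\cosh(ia)\le\sqrt2$, so $w(s)-ia<1$. Hence at most $1+1/a\le Cn$ indices are active at any time, and
\begin{equation}\label{input}
|u|\le\tfrac12+C\delta n^3e^{Cn\sqrt\mu}.
\end{equation}

\emph{The output.} Let $s$ be a test point of block $k+1$, let $i$ be active, and put $r=s-s_i$. By \eqref{active},
\[
r\Big(1-\frac r{L_i}\Big)\le\Big(\frac1s+\frac1{2\lambda g(s)}\Big)^{-1}=\frac{s(1-s)}{1-s+e^\beta\sqrt s}\le A(s).
\]
The last step uses $e^{\beta\sqrt s}\le1+(e^\beta-1)\sqrt s$, which holds by convexity. Also $r+\tau_i\le s$. Together with \eqref{grid} and \eqref{active}, this shows that both $(r+\tau_i)(1-r/L_i)$ and $s-s_{k-1}$ are at most
\[
\min\{s,\ A(s)+12a\,g(s)\}\le e^{C\sqrt a}A(s).
\]
To check the last inequality, use $s/A(s)\le e^{(\beta+1)\sqrt a}$ when $s\le a$, and $g(s)/A(s)\le e^\beta/\sqrt a$ when $s\ge a$. Now \eqref{rep}, \eqref{err} and Lemma~\ref{fade} give
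\begin{equation}\label{tube}
|y(s)-\varphi(s)|\le C\delta n\,e^{Cn\sqrt\mu}\frac{A(s)^n}{n!}\le C\delta n^2e^{Cn\sqrt\mu}|\varphi(s)|.
\end{equation}

Since $n\sqrt\mu\ge\sqrt n$, powers of $n$ can be absorbed into the exponentials. For large $C_1$, therefore, \eqref{input} gives $|u|\le1$ and \eqref{tube} gives $|y-\varphi|\le|\varphi|/2$. So $y$ alternates in sign at the $K+1$ test points and has at least $K$ zeros in the block. By Assumption~\ref{loss}, at least $\lceil n/m\rceil$ packets arrive. Induction on $k$ completes the proof.
\end{proof}

Fix $J>n$ with $1-s_{J-n}\le\varepsilon/2$, and put $B=1+2/\varepsilon$. The first round has scale $h$. A round of scale $T$ is followed by one of scale $\max\{T/2,h\}$ if it is accepted, and of scale $BT$ if it is rejected.

\begin{theorem}\label{achieve}
Let $1\le m\le n$ and $N\le\bar\mu m$, and let $\delta\le e^{-C_1n\sqrt{N/m}}$ with $C_1=C_1(\bar\mu)$. Under Assumption~\ref{loss}, the controller above achieves \eqref{fts} with $\Gamma$ independent of $h$.
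\end{theorem}
\begin{proof}
Call a round \emph{locked} if it starts with $\rho\le\varepsilon T$. For later use we assume only that, for some $r\ge h$, every locked round with $T\ge r$ is accepted. By Lemma~\ref{round} we may take $r=h$ here.

In an accepted round, each of the last $n$ blocks contains a zero of $y$. By Lemma~\ref{rolle}(ii) the round ends with $\rho\le\varepsilon T/2$, so the next round is locked. A locked round that is rejected ends with $\rho\le\varepsilon T+T\le\varepsilon BT$. Thus all rounds after a locked one are locked.

If all rounds before one of scale $T$ were rejected, this round starts before time $T/(B-1)=\varepsilon T/2$. By Lemma~\ref{rolle}(i) it is locked if $T\ge2\rho(x_0)/\varepsilon$. So the first locked round starts by time $4\rho(x_0)/\varepsilon$, and its scale is at most $\max\{h,2B\rho(x_0)/\varepsilon\}$.

From then on the scale is halved as long as it exceeds $Br$. Once it is at most $Br$, it remains so. Hence $\rho(x(t))\le2Br$ for all $t\ge t_1:=4(1+B)\rho(x_0)/\varepsilon$. For $t\le t_1$, Lemma~\ref{rolle}(i) gives $\rho(x(t))\le t_1-t+2Br$.
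\end{proof}

\begin{rem}
For $h>0$ the controller updates are separated by a positive time, so they do not show Zeno behavior. If the scale is instead halved without a lower limit, the round lengths are summable and the state reaches the origin exactly in finite time. The updates then accumulate at that time.
\end{rem}

\section{Limits of Finite-Time Stability under Denial-of-Service}
This section solves Problem~2. We first construct a push that changes neither the sign of the output nor the contents of the delivered packets. Let $\gamma=10^{-7}$.

\begin{lem}\label{hidden}
Let $n\ge4$, and let $W$ be a monic polynomial of degree $k\le n/2$ with all roots in $(0,1)$. There is a function $\psi$ on $[0,1]$ with the following properties. It has zero jet at $0$, it has the sign of $W$ on $(0,1]$, and it vanishes at the roots of $W$ with at least their multiplicities. Moreover,
\[
\psi^{(n)}=\mathbf 1_{[1-\gamma,1]}+R,\qquad|R|\le2^{-n}\gamma/4.
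\]
\end{lem}
\begin{proof}
Let $\chi(s)=(s-1+\gamma)^n/s^n$ for $s\ge1-\gamma$, and $\chi(s)=0$ otherwise. This function is of class $C^{n-1}$. Cauchy's estimate on circles of radius $\gamma$ gives, on $[0,1]$,
\[
|\chi^{(i)}|/i!\le(4\gamma)^n\gamma^{-i}\le\Lambda:=(4\sqrt\gamma)^n,\qquad i\le k.
\]
So all divided differences of $\chi$ of order at most $k$ are bounded by $\Lambda$. Let $I$ be the Hermite interpolant of $\chi$ at the roots $z_1,\dots,z_k$ of $W$, with $I=0$ if $k=0$. Put
\[
\psi=\frac{s^n}{n!}(\chi-I+2\Lambda W)=\frac{s^n}{n!}\,W(s)\big(\chi[z_1,\dots,z_k,s]+2\Lambda\big).
\]
The last factor is positive, and the claims on the jet, the sign and the zeros follow.

The remainder is $R=(s^n(2\Lambda W-I))^{(n)}/n!$. On a circle of radius $1$ centered in $[0,1]$ we have $|\zeta|\le2$ and $|W|\le2^k$, and Newton's form gives $|I|\le2^k\Lambda$. Hence $|R|\le3\cdot2^{n+k}\Lambda\le3(12\sqrt\gamma)^n$. Finally, $3(24\sqrt\gamma)^n\le3\cdot24^4\gamma^2\le\gamma/4$.
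\end{proof}

\begin{theorem}\label{converse}
There are absolute constants $C_2,c>0$ with the following property. Let $1\le m\le n$, $N\ge1$, and
\begin{equation}\label{large}
C_2\exp\big(-cn\min\{1,\sqrt{N/m}\}\big)\le\delta\le1.
\end{equation}
For every controller and every $x_0$ with $y(0)\ne0$, there are a disturbance and an attack satisfying Assumption~\ref{loss} for which the state is unbounded. This holds even if the controller also knows $x_0$ and observes $\sgn y(t)$ at all times.
\end{theorem}
\begin{proof}
The attacker may use a smaller $N$, so assume $\mu\le1$. For large $C_2$, condition \eqref{large} forces $n\ge4$. The attack delivers exactly every $N$-th packet.

Closed-loop trajectories can be continued as long as $x\ne0$. Indeed, the first nonzero component of $x$ fixes the sign of $y$ just after the current time. The controller's response to this constant sign determines the trajectory up to the next zero. By Lemma~\ref{rolle}(ii), zeros can accumulate only where $x=0$.

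Give weight $m+1$ to a delivered zero and weight $2$ to a lost one. Call an open interval \emph{light} if its zeros have total weight at most $n/2$. Suppose that a closed-loop trajectory with finitely many zeros has been constructed up to some time, and that it ends with a light interval of length $G$ on which $d=0$. A short initial piece with $d=0$ has this property. Shift time so that the interval is $(-G,0)$. We shall extend the trajectory so that it ends with such an interval of length $2G$.

\emph{Step 1: an invisible push.} Assign multiplicity $m$ or $m+1$ to each delivered zero in $(-G,0)$, and $1$ or $2$ to each lost one. Choose the odd value exactly when $y$ changes sign there. After rescaling to $(0,1)$, these roots define a polynomial $W$ of degree at most $n/2$. With $\psi$ from Lemma~\ref{hidden}, put
\[
\tilde\psi(t)=\pm\tfrac12\delta G^n\psi(1+t/G),
\]
with the sign chosen so that $\tilde\psi$ has the sign of $y$ on $(-G,0)$. Extend it by zero to earlier times. Before time $0$, the outputs $y$ and $y+\tilde\psi$ have the same signs and the same delivered packets. They therefore produce the same input. Since $|\tilde\psi^{(n)}|\le\delta$, both are admissible closed-loop trajectories up to time $0$.

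\emph{Step 2: its effect.} Let $j=\lfloor(n-1)/2\rfloor\ge n/4$, $H=18G/\mu$, $L=3H$, and
\[
P(t)=\mathcal T_j(1-2t/L)\,(1-t/L)^j.
\]
On $[-G,0]$ this polynomial is decreasing, and $1\le P\le2^n$ because $G/L\le1/54$. By \eqref{parts} and Lemma~\ref{hidden},
\[
|\langle P,\tilde\psi\rangle(0)|\ge\frac\delta2\Big(\frac{\gamma G}2P\Big(-\frac{\gamma G}2\Big)-\frac{\gamma G}4\Big)\ge\frac{\delta\gamma G}{16}\Big(1+\sqrt{\gamma\mu/27}\Big)^j.
\]
Since $1/\mu\le(n\sqrt\mu)^2$, we can choose absolute constants $C_2,c$ so that \eqref{large} makes this larger than $6L=324G/\mu$. Hence one of the two trajectories, which we keep and again call $y$, satisfies
\begin{equation}\label{big}
|\langle P,y\rangle(0)|>3L.
\end{equation}

\emph{Step 3: a longer light interval.} Continue with $d=0$. On $[0,L]$ we have $|Py^{(n)}|\le2$, so $|\langle P,y\rangle|>L$ there. In particular $x\ne0$. The trajectory therefore exists on $[0,L]$ and has finitely many zeros.

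Suppose that $(2H,3H)$ contains no light interval of length $2G$. It contains at least $8/\mu$ disjoint intervals of this length, so its zeros have total weight more than $4n/\mu$. If there are $Z$ of them, their weight is at most
\[
2Z+(m-1)(Z/N+1)\le3Z/\mu+n.
\]
Hence $Z>n$, and Lemma~\ref{rolle}(ii) gives
\begin{equation}\label{small}
|y^{(i)}(L)|\le2H^{n-i}/(n-i)!,\qquad 0\le i<n.
\end{equation}
All roots of $P$ lie in $(0,L]$, so its nonzero derivatives at $L$ have the same sign. Also $|P(L+r)|\le\mathcal T_j(5/3)\,3^{-j}\le1$ for $0\le r\le H$. Thus
\[
|\langle P,y\rangle(L)|\le2\sum_i|P^{(i)}(L)|\frac{H^{i+1}}{(i+1)!}=2\int_0^H|P(L+r)|\,dr\le2H<L.
\]
This is a contradiction. So a light interval of length $2G$ exists, and we stop the trajectory at its right end.

Now repeat the three steps. The light intervals used are disjoint and their lengths double. We obtain an admissible trajectory on $[0,\infty)$ along which \eqref{big} holds with $L\to\infty$. Since $P^{(i)}(0)$ is a fixed multiple of $L^{-i}$, the state is unbounded.
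\end{proof}

Theorems~\ref{achieve} and~\ref{converse} together give the main result.

\begin{cor}
The bounds \eqref{law} hold with absolute constants for all $1\le N\le m\le n$. For every fixed $N$, the comparator has a positive margin at every order, and $\delta^*(n,1,N)=e^{-\Theta(n)}$ as $n\to\infty$.
\end{cor}

The same proofs cover the sensor of \cite{K} when the input is bounded as well.

\begin{cor}
Suppose that there is no attack and that the controller observes $\max\{-1,\min\{1,y\}\}$ continuously and exactly. Admit all causal controllers whose closed-loop trajectories can always be continued. Then the margin lies between $e^{-C_1\sqrt n}$ and $C_2e^{-c\sqrt n}$.
\end{cor}
\begin{proof}
The output is visible just before each of its zeros, and this determines the state there. So Theorem~\ref{achieve} applies with $m=n$ and $N=1$.

For the upper bound, repeat the proof of Theorem~\ref{converse} with $\mu=1/n$ and $W=1$, calling an interval light if $|y|>1$ on it. Take $y(0)$ large, so that the first $G$ is large. If $(2H,3H)$ has no light interval of length $2G$, it contains $n$ points, mutually at least $2G$ apart, at which $|y|\le1$. The polynomial that interpolates $y$ at these points has $i$-th derivative $O(G^{-i})$ on $[2H,3H]$. For large $G$, subtracting it gives \eqref{small} with $3$ in place of $2$. Then $|\langle P,y\rangle(L)|\le3H=L$, which is the same contradiction.
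\end{proof}

\section{Single-Bit Control under Denial-of-Service}\label{sec_bit}
We now place the network on both sides of the controller, as in \cite{DM}. At the times $k\Delta$ the sensor sends the bit $\sgn y$, with $\sgn0=1$, and the controller answers with a bit $u\in\{-1,1\}$. The actuator starts at $u=1$ and holds the last bit it received. During a DoS interval the whole exchange fails. We use the model of \cite{DPT}.

\begin{ass}\label{time}
In every time interval of length $t$, at most $\eta+t/\tau_D$ DoS intervals begin, and DoS lasts at most $\kappa+t/\theta$ in total.
\end{ass}

In \cite{DM} these bounds are imposed only on the intervals $[0,t)$. That permits arbitrarily long outages, under which no controller keeps the state bounded against a persistent disturbance.

\begin{theorem}\label{bit}
There is an absolute constant $C_3$ with the following property. For every $n$ and $\Delta$ there is a single-bit controller, independent of the DoS parameters, such that for $\delta\le e^{-C_3n}$ and every attack satisfying Assumption~\ref{time} with $1/\theta+\Delta/\tau_D<1$,
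\[
\rho(x(t))\le\max\{\Gamma\rho(x_0)-t,\,0\}+\Gamma\ell,\qquad\ell\le\frac{\kappa+(\eta+2)\Delta}{1-1/\theta-\Delta/\tau_D}.
\]
Here $\ell$ is the longest time without a successful exchange, and $\Gamma$ depends only on $n$. If $C_2e^{-cn}\le\delta\le1$, no controller with this sensor keeps all trajectories bounded, even without DoS.
\end{theorem}
\begin{proof}
The last claim is Theorem~\ref{converse} with $m=N=1$.

A DoS interval of length $\tau$ contains at most $\tau/\Delta+1$ sampling times. If $k$ successive exchanges fail, Assumption~\ref{time} therefore gives
\[
k\le(\kappa+k\Delta/\theta)/\Delta+\eta+k\Delta/\tau_D+1.
\]
The corresponding outage lasts at most $(k+1)\Delta$, which yields the bound on $\ell$.

Use the design of Section~\ref{sec_design} with $m=1$, $N=\bar\mu=2$ and $h=\Delta$. Each block then has $2n+1$ test points. Among the closed intervals between consecutive test points, choose $n$ disjoint ones and call them \emph{windows}. We make two changes to the design.

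First, let $v$ denote the input that the design asks for. At each successful exchange send $u=\sgn\int_0^t(v-u)$. This is first-order sigma-delta modulation \cite{DD}. While a bit is held, the integral moves in the direction opposite to that bit, by at most $2\ell$. Hence $|\int_0^t(v-u)|\le2\ell$ for all $t$. The function $z$ is still computed from the applied input $u$.

Second, replace the packets in Step (I) as follows. In each window, find two successive received bits that differ, and record the time of the first. Let $p_k$ interpolate $z$ at the $n$ recorded times. Reject the round if some window shows no change.

A change of bit certifies a zero of $y$ in the window. So an accepted round is still followed by a locked one.

Consider a locked round with $\ell\le\sigma T$. The constants in $O(\sigma)$ below depend only on $n$. In the units of the round the state is bounded, so $y$ is Lipschitz. Thus $f-p_k=-y=O(\sigma)$ at the recorded times. The windows are finitely many and disjoint, so $p_k$ differs by $O(\sigma)$, coefficientwise, from the exact interpolant of $f$. The spare factor $2$ then makes \eqref{err} valid for small $\sigma$, and \eqref{input} gives $|v|\le1$.

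Modulation adds a term $O(\sigma)$ to \eqref{rep}, so $|y-\varphi|\le|\varphi|/2+O(\sigma)$ at the test points. For small $\sigma$, the output therefore has the sign of $\varphi$ within distance $\sigma$ of each test point, and the first and last bits in each window differ. The induction of Lemma~\ref{round} goes through.

Hence, for some $\sigma\in(0,1]$ depending only on $n$, every locked round with $T\ge\ell/\sigma$ is accepted. The proof of Theorem~\ref{achieve} now applies with $r=\ell/\sigma\ge\Delta$.
\end{proof}

\begin{rem}
The DoS threshold is the one shown to be best possible in \cite{FT}. The final accuracy $|y^{(i)}|=O(\ell^{n-i})$ has the best order for $\delta>0$. Indeed, over an outage of length $\ell$, the disturbances $d=\pm\delta$ separate $y^{(i)}$ by $2\delta\ell^{n-i}/(n-i)!$, whatever the sensor.
\end{rem}

\section{Case Study: The Double Integrator}
The constants in \eqref{law} are far from sharp. For $n=2$ and no attack, the threshold for reaching the origin can be found exactly.

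\begin{prop}
Let $n=2$, and let $\sgn y$ be observed continuously. If $\delta<1/3$, some controller steers every trajectory to the origin in finite time. If $\delta\ge1/3$, no controller makes every trajectory reach or tend to the origin, even if $\dot y$ is sent at every zero.
\end{prop}
\begin{proof}
Let $\delta<1/3$. Apply $u=-\sgn y$ until two zeros $t_1<t_2$ have occurred. Then $|\dot y(t_2)|\le2(t_2-t_1)$. If a zero with $\dot y=0$ ever occurs, the origin has been reached. By symmetry, it remains to consider a zero at time $0$ with $0<\dot y\le V$ and $V$ known.

Put $t_0=V/(1-\delta)$. Apply $u=-1$ until time $(1+\epsilon)t_0$ and $u=-\delta$ afterwards. Let $Y$ be the response with $Y(0)=0$, $\dot Y(0)=V$ and $d=\delta$. Then $y\le Y\le Vt_0/2$ and $\dot Y\ge-\epsilon V$, and the next zero $t$ of $y$ occurs within time $O(V/\epsilon)$. The difference $w=Y-y$ satisfies $w\ge0$, $\ddot w\le2\delta$ and $w(t)=Y(t)$. Expanding $w(t-\sigma)\ge0$ with $\sigma=\min\{t,t_0\}$ gives $\dot w(t)\le Y(t)/\sigma+\delta\sigma$. Hence
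\[
|\dot y(t)|\le\frac{Y(t)}\sigma+\delta\sigma-\dot Y(t)\le\Big(\frac{1+\delta}{2(1-\delta)}+\epsilon\Big)V.
\]
For small $\epsilon$ the factor is less than $1$. On repeating the maneuver, the durations are summable and the state tends to zero.

For the converse it suffices to take $\delta=1/3$. Start from a zero with $\dot y=v>0$. Let $Y$ be the response to $d=1/3$ and to the input that the controller produces while the sign stays positive. Then $\ddot Y\ge-2/3$. If $\dot Y$ never vanishes, $Y$ is an increasing closed-loop trajectory and we are done.

Otherwise let $t_*$ be the first zero of $\dot Y$, and put $\sigma=\sqrt{3Y(t_*)}$. The bound on $\ddot Y$ gives $\sigma\ge3v/2$ and $Y(t)\ge(\sigma^2-(t_*-t)^2)/3$. In particular $t_*\ge\sigma$. Switch to $d=-1/3$ at $s=t_*-\sigma$. On $(s,t_*)$,
\[
y=Y-\tfrac13(t-s)^2\ge\tfrac23(t-s)(t_*-t)>0.
\]
So the next zero is $t_*\ge3v/2$, and the speed there is $2\sigma/3\ge v$. Repeating this gives a trajectory that neither reaches nor tends to the origin.
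\end{proof}

\section{Concluding Remarks}
For a perturbed integrator chain with bounded input that is observed at the zeros of its output, the margin for finite-time stabilization is $\exp(-\Theta(n\sqrt{N/m}))$ when $N\le m\le n$. The upper bound already applies to boundedness. So, up to the constant in the exponent, finite-time convergence costs no more than keeping the state bounded. With one bit per sample in each direction, a margin of the optimal exponential order is available under every DoS below the threshold of \cite{FT}.

The results assume noise-free measurements and concern the zero-crossing trigger; they do not bound what other triggers can achieve. The controllers were designed for their dependence on $n$, $m$ and $N$, and their constants are not practical. Two questions remain open: the exact constant in the exponent of \eqref{law}, and the dependence on $N$ when $N/m\to\infty$, where our bounds do not match.

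\end{document}
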